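\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\np}{\ensuremath{\mathrm{NP}}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\df}{\mathrm{def}}
\newcommand{\young}{\mathrm{Young}}
\newcommand{\maximin}{\mathrm{Maximin}}

\title{How Close to the Hamming Distance Can a Rationalization of a Condorcet-Consistent Rule Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distance rationalizes a Condorcet-consistent rule if the rule elects the
Condorcet winners of the nearest elections that have one. Elkind, Faliszewski
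and Slinko rationalized Young's rule and Maximin by distances of Hamming type,
and showed that the Hamming distance itself gives a third rule, whose winner
problem is $\np$-hard. We determine how far a rationalizing distance must depart
from the Hamming distance. Our measure is the infimum of its bi-Lipschitz
distortion on elections with a fixed set of $m$ candidates and a fixed set of
$n$ voters. For Young's rule the distortion is $1$ with three candidates, at
least $(n-1)/6$ with four candidates when $n\equiv1\pmod 6$, and exactly
$(n-1)/2$ when $n\ge3$ is odd and $m>2n$. For Maximin its worst case over $n$ is
exactly $\lfloor\log_2(m+1)\rfloor$, and no rule that uses only pairwise vote
counts does better. The logarithm is also the threshold of tractability. For
every $\varepsilon>0$ some polynomial-time rule has distortion at most
$1+\varepsilon\log_2m$, whereas, under the randomized Exponential Time
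Hypothesis, none has worst-case distortion $o(\log m)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

When an election has no Condorcet winner, one can look for a similar election
that does have one. \citet{young} proposed to do this by disregarding as few
voters as possible, and other ways of measuring similarity lead to other voting
rules. If similarity is measured by a metric, the metric is said to
\emph{rationalize} the rule. The mere existence of such a metric says little:
\citet{lerer} and \citet{campbell} showed that essentially every rule has one
(see also \citealp{efs15,hw}). A rationalization explains a rule only insofar as
elections that are close in the metric really are similar.

The plainest measure of similarity is the Hamming distance, the number of votes
in which two elections differ. \citet{mn} stated that it rationalizes Young's
rule. \citet{efs12} refuted this by an election with four candidates and 29
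voters. They named the rule that the Hamming distance does rationalize the
\emph{voter replacement rule}, and proved that its winner problem is $\np$-hard.
They also gave rationalizations of Young's rule and Maximin by distances ``of
Hamming type,'' based on deleting and inserting voters. Both distances change
the electorate. Moreover, the one for Young's rule barely counts voters at all:
deleting any nonempty group costs between $1$ and $2$.

These results exclude the Hamming distance itself, but not distances that
approximate it. They leave open, for instance, whether Young's rule is obtained
when each change of a vote has a price between $1$ and $2$ that may depend on
the whole election. The same can be asked of Maximin, or of any rule whose
winners are easy to compute. We call the smallest spread of prices that suffices
(formally, an infimum) the \emph{Hamming distortion} of the
rule.\footnote{The term is used as in the theory of metric embeddings. It is
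unrelated to the distortion of social cost in spatial voting.}

Our first aim is to compute the Hamming distortion of the two classical rules.
For Young's rule it is $1$ with three candidates, but with four candidates it
can already be linear in the number $n$ of voters. For odd $n\ge3$ and more than
$2n$ candidates it is exactly $(n-1)/2$, and no Condorcet-consistent rule
exceeds $(n+1)/2$. Allowing insertions and deletions at prices within a bounded
ratio still does not produce Young's rule. For Maximin with $m$ candidates the
worst case over $n$ is exactly $\lfloor\log_2(m+1)\rfloor$, which is optimal
among rules that depend only on pairwise vote counts. About half of this is
unavoidable for every homogeneous rule.

Our second aim is to find how far the hardness of the voter replacement rule
extends. We show that, under the randomized Exponential Time Hypothesis,
\emph{every} rule of worst-case distortion $o(\log m)$ is intractable. This is
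best possible, since distortion $1+\varepsilon\log_2m$ is attained in polynomial
time for each fixed $\varepsilon>0$. Nor can intractability be strengthened to
$\np$-hardness, unless $\np$ has quasi-polynomial algorithms: distortion
$1+\varepsilon$ is attained in quasi-polynomial time.

We know of no earlier quantitative bounds of this kind on rationalizing
distances. We show that distortion equals an approximation ratio, and this links
our work to that of \citet{car12} on approximating Dodgson and Young scores, and
to that of \citet{car14} on approximating Dodgson's rule by monotone or
homogeneous rules. Our hardness proof passes through covering problems with very
small optima. Gaps for those problems were obtained by \citet{klm} and
\citet{lin}, and were raised to the order $\log N/\log\log N$, for instances of
size $N$, by \citet{gr} and \citet{lz}. Since the factor $\log\log N$ matters
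for our threshold, we prove the covering statement that we need directly.

Section~\ref{sec:prelim} defines Hamming distortion. In Section~\ref{sec:main}
we treat Young's rule, then Maximin, and then efficiently computable rules.
Section~\ref{sec:conclusions} lists some open questions, and the appendix states
our complexity assumption.

\section{Preliminaries}\label{sec:prelim}

An \emph{election} $E=(C,V,O)$ consists of a set $C$ of $m\ge2$ candidates, a
set $V$ of $n\ge1$ voters, and a profile $O$ that gives each voter $v$ a strict
order $\succ_v$ on $C$. We write $n_{cx}$ for the number of voters who prefer
$c$ to $x$. Candidate $c$ \emph{beats} $x$ if the \emph{margin} $n_{cx}-n_{xc}$
is positive, and is the \emph{Condorcet winner} if she beats all her rivals. Let
$\calC_c$ be the set of elections with Condorcet winner $c$, and let $\calC$ be
the union of these sets. A \emph{voting rule} $\R$ assigns to each election a
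nonempty set $\R(E)\subseteq C$ of winners. It is \emph{Condorcet-consistent} if
$\R(E)=\{c\}$ whenever $E\in\calC_c$. Logarithms are to base $2$.

By a \emph{distance} we mean a metric. A distance $d$ on a set of elections
\emph{rationalizes} $\R$ on that set if, for each election $E$ in it, $\R(E)$ is
the set of candidates $c$ that minimize $d(E,\calC_c)$. For every $m$ and $n$ we
fix a set of $m$ candidates and a set of $n$ voters, and denote the set of all
elections over them by $\calE_{m,n}$. The \emph{Hamming distance} $d_H$ on
$\calE_{m,n}$ counts the voters whose orders differ.

\begin{definition}
A distance $d$ on $\calE_{m,n}$ has \emph{distortion at most $D$} if
$\lambda d_H\le d\le D\lambda d_H$ for some $\lambda>0$. The \emph{Hamming
distortion} $\dist_\R(m,n)$ of a Condorcet-consistent rule $\R$ is the infimum
of those $D$ for which a distance of distortion at most $D$ rationalizes $\R$ on
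$\calE_{m,n}$. We put $\dist_\R(m)=\sup_n\dist_\R(m,n)$.
\end{definition}

Nothing else is required of $d$. It need not be anonymous, neutral, additive
over voters, or efficiently computable.

The \emph{replacement score} of $c$ is $s_r(c)=d_H(E,\calC_c)$, and we write
$s^*(E)=\min_c s_r(c)$. The voter replacement rule elects the candidates that
attain this minimum. The \emph{deficit} of $c$ against a rival $x$, and her
largest deficit, are
\[
\df(c,x)=\max\{0,\lfloor n/2\rfloor+1-n_{cx}\},\qquad
t(c)=\max_{x\ne c}\df(c,x).
\]
The most useful way to change a vote is to \emph{promote} $c$ in it, that is, to
move her to the top. Hence $s_r(c)$ is the least size of a set of voters that
contains, for each rival $x$, at least $\df(c,x)$ voters who prefer $x$ to $c$.
In particular,
\begin{equation}\label{eq:basic}
t(c)\le s_r(c)\le\lfloor n/2\rfloor+1 .
\end{equation}

The \emph{deletion score} $s_d(c)$ is the least number of voters whose removal
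makes $c$ the Condorcet winner, or $+\infty$ if there is no such set.
\emph{Young's rule} elects the candidates of least deletion score. As in
\citet{efs12}, ties in pairwise contests do not count as victories. Any voter's
first choice has a finite deletion score, so every Young winner does too. Also
$s_r(c)\le s_d(c)$, because we may promote $c$ in a vote instead of deleting it.
\emph{Maximin} elects the candidates that maximize $\min_{x\neq c}n_{cx}$ or,
equivalently, minimize $t(c)$.

Finally, a \emph{hitting set} of a family $\calF$ of sets is a set that meets
every member of $\calF$. Its least size is denoted by $\tau(\calF)$, which is
$+\infty$ if $\emptyset\in\calF$. Families may have repeated members.

\section{Main Results}\label{sec:main}

We start by removing the quantifier over distances from the definition. Let
$\alpha_\R(m,n)$ be the largest value of $s_r(w)/s^*(E)$ over all
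$E\in\calE_{m,n}\setminus\calC$ and $w\in\R(E)$, or $1$ if there is no such $E$.
This ratio is an evident obstacle to low distortion, and it turns out to be the
only one. The construction below is a weighted form of the shortest-path
constructions that give unrestricted rationalizations \citep{efs15,hw}.

\begin{proposition}\label{prop:ratio}
Every Condorcet-consistent rule $\R$ satisfies $\dist_\R(m,n)=\alpha_\R(m,n)$.
\end{proposition}
\begin{proof}
Write $\alpha=\alpha_\R(m,n)$. If $d$ rationalizes $\R$ and
$\lambda d_H\le d\le D\lambda d_H$, then for $w\in\R(E)$ and any candidate $c$
we have
\[
\lambda s_r(w)\le d(E,\calC_w)\le d(E,\calC_c)\le D\lambda s_r(c).
\]
Thus $D\ge\alpha$.

Conversely, fix $\beta>\alpha$ and put $\varphi(E)=\alpha s^*(E)$. Form a graph
on $\calE_{m,n}$ as follows. Join any two elections at Hamming distance $1$ by
an \emph{ordinary edge} of length $\beta$. For each $E\notin\calC$ and each
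$w\in\R(E)$, choose $E_w\in\calC_w$ with $d_H(E,E_w)=s_r(w)$, and join $E$ to
$E_w$ by a \emph{shortcut} of length $\varphi(E)$. Let $d$ be the shortest-path
distance. No edge is shorter than the Hamming distance between its ends, so
$d_H\le d\le\beta d_H$.

The function $\varphi$ vanishes on $\calC$. It changes by at most $\alpha<\beta$
along an ordinary edge, and along a shortcut it changes by exactly the length of
that shortcut. Hence a path from $E\notin\calC$ to $\calC$ has length at least
$\varphi(E)$, with equality only if each of its edges is a shortcut traversed in
the direction in which $\varphi$ decreases. After one such step $\varphi$ is
zero, so equality holds just for the one-edge paths from $E$ to the elections
$E_w$. Therefore $\R(E)$ is exactly the set of minimizers of $d(E,\calC_c)$. For
$E\in\calC$ this holds by Condorcet consistency. So $d$ rationalizes $\R$, and
$\beta$ may be taken arbitrarily close to $\alpha$.
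\end{proof}

By \eqref{eq:basic}, no Condorcet-consistent rule has distortion above
$\lfloor n/2\rfloor+1$. Young's rule, although it was once identified with the
voter replacement rule, comes within $1$ of this bound.

\begin{theorem}\label{thm:young}
The Hamming distortion of Young's rule satisfies the following.
\begin{itemize}
\item[(a)] $\dist_\young(3,n)=1$ for all $n$.
\item[(b)] $\dist_\young(m,6q+1)\ge q$ for all $m\ge4$ and $q\ge1$.
\item[(c)] $\dist_\young(m,n)=(n-1)/2$ for all odd $n\ge3$ and all $m>2n$.
\end{itemize}
\end{theorem}
\begin{proof}
We use Proposition~\ref{prop:ratio} throughout.

(a) Let $E\notin\calC$ have three candidates, and let $w$ be a Young winner.
Suppose first that some candidate is unbeaten. Then there is a tie, so all
margins are even. If all three contests are tied, deleting any voter makes that
voter's last choice the Condorcet winner. Otherwise some candidate ties with one
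rival and beats the other. Indeed, if the unbeaten candidate ties with both
rivals, we can take the winner of the remaining contest. Deleting one voter who
prefers the tied rival makes this candidate the Condorcet winner. In both cases
$s_r(w)\le s_d(w)=1$, so $s_r(w)=s^*(E)$.

Now suppose that everyone is beaten, so the majority relation is a cycle. Let
$\mu_x>0$ be the margin by which $x$ is beaten. Then
$s_r(x)=\lfloor\mu_x/2\rfloor+1$ and $s_d(x)\ge\mu_x+1$. Name the candidates so
that $a$ beats $b$, $b$ beats $c$, $c$ beats $a$, and $\mu_a$ is smallest. At
least $n_{bc}+n_{ca}-n=(\mu_c+\mu_a)/2\ge\mu_a$ voters have the order
$b\succ c\succ a$. Likewise, at least one has the order $c\succ a\succ b$.
Delete $\mu_a$ voters of the first kind and one of the second. Then $a$ beats
$c$ by $1$ and beats $b$ by $\mu_b+\mu_a-1>0$. Thus $s_d(w)\le\mu_a+1$, which
gives $\mu_w=\mu_a$ and $s_r(w)=s^*(E)$.

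(b) Consider the following $6q+1$ votes, with any further candidates placed at
the bottom of every vote:
\begin{align*}
q\text{ voters}&:\ x\succ a\succ p\succ b, &
2q+1\text{ voters}&:\ a\succ p\succ x\succ b,\\
q\text{ voters}&:\ x\succ b\succ p\succ a, &
2q\text{ voters}&:\ b\succ p\succ x\succ a.
\end{align*}
A majority consists of $3q+1$ voters. We have $n_{pa}=3q$, $n_{pb}=3q+1$ and
$n_{px}=4q+1$, so $s_r(p)=1$. Since $n_{ax}=2q+1$ and $n_{bx}=n_{xp}=2q$, every
other candidate has replacement score at least $q$. However, each voter prefers
$p$ to exactly one of $a$ and $b$, so there is no group of voters in which $p$
beats both. Thus $s_d(p)=+\infty$, and $p$ is not a Young winner.

(c) Take a candidate $p$ and two sets $A$ and $B$ of $n$ candidates each, again
placing any further candidates at the bottom. Let $(n+1)/2$ voters rank
$A\succ p\succ B$, and let the others rank $B\succ p\succ A$. Within each of $A$
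and $B$, the $i$-th voter uses the $i$-th cyclic shift of a fixed order. As in
(b), $s_r(p)=1$ and $s_d(p)=+\infty$. Each member of $A\cup B$ is preferred to
her cyclic predecessor by just one voter. Hence every candidate other than $p$
has replacement score at least $(n-1)/2$, which proves the lower bound.

For the upper bound, let $w$ be a Young winner of any election with $n$ voters.
She is the Condorcet winner within some nonempty group $U$. If at most $(n-1)/2$
voters lie outside $U$, then $s_r(w)\le s_d(w)\le(n-1)/2$. Otherwise promote $w$
in $(n-1)/2$ votes outside $U$. Each rival is now ranked below $w$ in these
votes and by at least one member of $U$, so $w$ is the Condorcet winner.
\end{proof}

The distance used for Young's rule by \citet{efs12} also compares elections with
different voter sets. The election in part~(b) constrains distances of this kind
as well.

\begin{corollary}\label{cor:edit}
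Let $d$ rationalize Young's rule on the set of all elections over four given
candidates, with arbitrary voter sets. For every $q\ge1$ there are elections
$E,E',E''$ with $d(E,E'')<d(E,E')$ such that $E$ has $6q+1$ voters, $E'$ differs
from $E$ in one vote, and at least $q$ insertions, deletions and replacements of
voters are needed to turn $E$ into $E''$.
\end{corollary}
\begin{proof}
Let $E$ be the election in Theorem~\ref{thm:young}(b), and let $E'\in\calC_p$
differ from it in one vote. Let $w$ be a Young winner of $E$. As $p$ is not a
winner, some $E''\in\calC_w$ has $d(E,E'')<d(E,E')$. In $E$ some rival beats $w$
by at least $2q-1$, and each operation changes a margin by at most $2$.
\end{proof}

In particular, Young's rule is not rationalized by any shortest-path distance in
which inserting, deleting and replacing a voter have prices between two positive
constants, however these prices depend on the election.

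We turn to Maximin, which behaves much better. The reason is that a rival
against whom $c$ has a positive deficit is ranked above $c$ in at least half of
the votes. We can therefore apply the halving argument that gives small
dominating sets in tournaments \citep{mv}. The second bound below will be needed
later.

\begin{proposition}\label{prop:greedy}
Every candidate $c$ in an election with $m$ candidates satisfies
\[
s_r(c)\le t(c)\lfloor\log(m+1)\rfloor
\qquad\text{and}\qquad
s_r(c)\le3\bigl(t(c)+\log m\bigr).
\]
\end{proposition}
\begin{proof}
Assume that $t(c)>0$. For each rival $x$ with $\df(c,x)>0$, consider the set of
voters who prefer $x$ to $c$. There are $M_0\le m-1$ such sets, each of size at
least $n/2$. Repeatedly choose a voter who belongs to as many of the sets not
yet hit as possible, and let $M_j$ be the number of sets left after $j$ choices.
By averaging, $M_1\le M_0/2$. From then on the remaining sets avoid the first
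chosen voter, so each contains more than half of the other $n-1$ voters. Hence
$M_j\ge2M_{j+1}+1$ whenever $j\ge1$ and $M_j>0$. If the process takes $h$ steps,
then $M_1\ge2^{h-1}-1$ and $m-1\ge2^h-2$, that is,
$h\le\lfloor\log(m+1)\rfloor$. Promoting $c$ in the chosen votes lowers every
positive deficit. At most $t(c)$ such rounds are needed, which gives the first
bound.

For the second bound, let $\Phi$ be the sum of $2^{\df(c,x)}$ over the rivals
with $\df(c,x)>0$. By averaging, there is a vote in which the rivals above $c$
account for at least half of $\Phi$. Promoting $c$ there multiplies $\Phi$ by at
most $3/4<2^{-1/3}$. Initially $\Phi\le m2^{t(c)}$, and $\Phi\ge2$ as long as
$c$ is not the Condorcet winner. So if $j$ such steps are made, then
$2\le2^{-(j-1)/3}m2^{t(c)}$, and hence $j\le3(t(c)+\log m)$.
\end{proof}

Call a rule \emph{pairwise} if, for a given candidate set, its winners depend
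only on the numbers $n_{cx}$. Maximin is pairwise, and so are the rules of
Copeland and Kemeny. The next construction uses an affine version of the
standard integrality gap example for set cover \citep[Chapter~13]{vazirani}.

\begin{proposition}\label{prop:pairwise}
Every pairwise Condorcet-consistent rule $\R$ has
$\dist_\R(m)\ge\lfloor\log(m+1)\rfloor$ for all $m\ge2$.
\end{proposition}
\begin{proof}
Let $h=\lfloor\log(m+1)\rfloor$. We may assume that $h\ge2$. The rule has the
same winners in all elections of $\calE_{m,2^h}$ in which every contest is tied.
Let $p$ be one of these winners and let $z$ be any other candidate. By
Proposition~\ref{prop:ratio}, it suffices to construct such an election with
$s_r(p)\ge h$ and $s_r(z)=1$.

The space $\mathbb F_2^{h-1}$ has $2^h-2\le m-1$ affine hyperplanes, each
containing half of the points. Assign a hyperplane $H_x$ to each candidate
$x\ne p$ so that every hyperplane is used. For each point $u$ create two voters.
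Both rank $x$ above $p$ if $u\in H_x$, and below $p$ otherwise. Both put $z$
first if $u\in H_z$, and last otherwise. They order the remaining candidates
above $p$ in opposite ways, and do the same with the remaining candidates below
$p$.

Each of $p$ and $z$ clearly ties with all her rivals. For two other candidates
$x$ and $y$, the two voters of a point cancel out if the point lies in both
$H_x$ and $H_y$ or in neither. As $|H_x\setminus H_y|=|H_y\setminus H_x|$, this
contest is tied too.

Promoting $z$ in a vote where she is last shows that $s_r(z)=1$. To make $p$ the
Condorcet winner, we must change the votes of voters whose points meet every
hyperplane. But any $h-1$ points lie in a common affine hyperplane, whose
complement is a hyperplane that they miss. Hence $s_r(p)\ge h$.
\end{proof}

A Maximin winner $w$ minimizes $t$, so $t(w)\le s^*(E)$ by \eqref{eq:basic}.
Combining this with Propositions~\ref{prop:ratio}, \ref{prop:greedy}
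and~\ref{prop:pairwise}, we obtain the exact distortion.

\begin{theorem}\label{thm:maximin}
For every $m\ge2$ we have $\dist_\maximin(m)=\lfloor\log(m+1)\rfloor$, and this
is the least value of $\dist_\R(m)$ over all pairwise Condorcet-consistent rules
$\R$.
\end{theorem}

A rule that reads the whole profile gains little if it is \emph{homogeneous},
that is, if its winners do not change when the profile is repeated any number of
times.

\begin{theorem}\label{thm:homogeneous}
Every homogeneous Condorcet-consistent rule $\R$ has
$\dist_\R(m)\ge\frac12\log(m/6)$.
\end{theorem}
\begin{proof}
The bound is trivial for $m<8$. Otherwise let $h=\lfloor\log((m+4)/3)\rfloor$,
so that $h\ge2$, $h>\log(m/6)$ and $3(2^h-2)+2\le m$. Take candidates $p$ and
$z$, a triple of candidates for each affine hyperplane of $\mathbb F_2^{h-1}$,
and three voters for each point. The voters of a point $u$ rank the triple of a
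hyperplane $H$ above $p$ if $u\in H$ and below $p$ otherwise, and they order
each triple by its three cyclic shifts. Put $z$ first in $n/2-1$ of the $n$
votes and last in the others. Then append any further candidates at the bottom
of all votes.

In this election $E$ we have $s_r(z)=2$ and, as in the previous proof,
$s_r(p)\ge h$. Candidate $p$ is unbeaten, and every other candidate is beaten by
a margin of at least $2$. If the profile is repeated $j$ times, there is still
no Condorcet winner, and $s_r(p)\le\log(m+1)$ by Proposition~\ref{prop:greedy},
while all other scores are at least $j$. So if $\R(E)$ contains a candidate
other than $p$, then $\dist_\R(m)=\infty$. If $\R(E)=\{p\}$, then
$\dist_\R(m)\ge h/2$.
\end{proof}

We now drop these axioms and ask only that winners be easy to find. Such rules
can improve on Maximin by any constant factor when $m$ is large. Following the
approach of \citet{car12} to Dodgson scores, let $L(c)$ be the value of the
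linear relaxation
\[
\min\Bigl\{\sum_{v\in V}y_v\ :\ y\in[0,1]^V,\quad
\sum_{v:\,x\succ_vc}y_v\ge\df(c,x)\ \text{ for all }x\ne c\Bigr\}.
\]

\begin{proposition}\label{prop:lp}
Every candidate $c$ satisfies
$L(c)\le s_r(c)\le L(c)+6\sqrt{L(c)\log m}+7\log m$.
\end{proposition}
\begin{proof}
The first inequality is clear. Write $L=L(c)$, $\ell=\log m$ and
$\Delta=\sqrt{2L\ell}+\ell$, and note that $\Delta^2\ge\ell(2L+\Delta)$. Take an
optimal $y$ and choose each voter $v$ independently with probability $y_v$.
Consider the following $m$ events: more than $L+\Delta$ voters are chosen; and,
for each rival $x$, fewer than $\df(c,x)-\Delta$ chosen voters prefer $x$ to
$c$. Each is a one-sided deviation by more than $\Delta$ of a sum of independent
indicators whose mean is at most $L$. By Bernstein's inequality, each has
probability at most
\[
\exp\Bigl(-\frac{\Delta^2}{2L+2\Delta/3}\Bigr)\le e^{-\ell}<\frac1m .
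\]
So some outcome avoids them all. After promoting $c$ in the chosen votes, all
her deficits are at most $\Delta$. By Proposition~\ref{prop:greedy},
$3(\Delta+\ell)$ further promotions suffice. The total is at most
$L+4\sqrt{2L\ell}+7\ell$.
\end{proof}

\begin{theorem}\label{thm:upper}
For each $0<\varepsilon\le1$ there are Condorcet-consistent rules $\R$ and $\R'$
such that
\begin{itemize}
\item[(a)] $\dist_\R(m)<1+\varepsilon\log m$, and $\R$ is computable in time
$(nm)^{O(1/\varepsilon^2)}$;
\item[(b)] $\dist_{\R'}(m)<1+\varepsilon$, and $\R'$ is computable in time
$(nm)^{O((\log m)/\varepsilon^2)}$.
\end{itemize}
\end{theorem}
\begin{proof}
For an integer $K\ge1$ consider the following rule. Examine all sets of at most
$K$ voters to decide whether $s^*(E)\le K$. If so, elect the candidates of least
replacement score. If not, elect the candidates that minimize $L$. This takes
time $(nm)^{O(K)}$. In the second case a winner $w$ has $L(w)\le s^*(E)$, and
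$s^*(E)>K$. By Propositions~\ref{prop:ratio} and~\ref{prop:lp}, the distortion
is at most
\[
1+6\sqrt{(\log m)/K}+7(\log m)/K .
\]
Take $K=\lceil196/\varepsilon^2\rceil$ for (a) and
$K=\lceil196(\log m)/\varepsilon^2\rceil$ for (b).
\end{proof}

It remains to show that part~(a) is optimal. There are two obstacles. In view of
part~(b), we cannot expect a polynomial-time reduction from an $\np$-hard
problem, so we start from finding cliques of constant size. Moreover, a rule
reports a winner and no score. We therefore let several hitting set instances
compete within one election, and use the winner to select one with a small
optimum.

\begin{proposition}\label{prop:compete}
Let $\calF_1,\dots,\calF_r$ be nonempty families of subsets of a nonempty set
$T$, and let $h\ge1$ be an integer. In time polynomial in $|T|$,
$\sum_i|\calF_i|$ and $2^h$, one can construct an election without a Condorcet
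winner that has $r+3\binom{4h}{h}\sum_i|\calF_i|$ candidates, among them
$p_1,\dots,p_r$, such that
\begin{itemize}
\item[(i)] $s_r(p_i)\le\tau(\calF_i)+2$ for every $i$;
\item[(ii)] every candidate with replacement score at most $h$ is some $p_i$
with $\tau(\calF_i)\le h$.
\end{itemize}
\end{proposition}
\begin{proof}
Add unused elements to $T$ so that $g=|T|$ is divisible by $6$. The voters are
the elements of $T$ together with $4h$ further groups $W_1,\dots,W_{4h}$ of $g$
voters each, so $n=(4h+1)g$.

For each $i$, each $S\in\calF_i$ and each $h$-element set
$J\subseteq\{1,\dots,4h\}$, extend $S$ to a set $U(S,J)$ of exactly $n/2$
voters, using only voters from groups $W_j$ with $j\notin J$. This is possible
because $g\le n/2\le3hg$. Create a triple of candidates for each such $(i,S,J)$.
The \emph{block} $B_i$ consists of $p_i$ and all triples with first index $i$.

Half of the voters rank the blocks as $B_1\succ\dots\succ B_r$, and the other
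half as $B_r\succ\dots\succ B_1$. Within $B_i$, a voter ranks the triple of
$(i,S,J)$ above $p_i$ if she belongs to $U(S,J)$, and below $p_i$ otherwise.
Within each triple, each of the three cyclic shifts of a fixed order is used by
$n/3$ voters. The votes are otherwise arbitrary.

Each $p_i$ ties with all her rivals, so there is no Condorcet winner. She
becomes one if we promote her in the votes of a hitting set of $\calF_i$ and in
one vote from each half. This proves~(i).

A member of a triple has deficit $n/6+1>h$ against another member. So a
candidate of score at most $h$ must be some $p_i$. In that case a set $Q$ of at
most $h$ voters meets $U(S,J)$ for all $S\in\calF_i$ and all $J$. Choose $J$ to
contain the index of every group that $Q$ meets. Then $Q\cap U(S,J)=Q\cap S$, so
$Q\cap T$ is a hitting set of $\calF_i$. This proves~(ii).
\end{proof}

Next we need families whose optimum reveals whether a graph has a clique. As in
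the reductions of \citet{lin} and \citet{gr}, we use a polynomial number of
labelings that realize every pattern on every small set. We work with sparse
graphs so that labels of constant size suffice, much as in the adjacency labels
of \citet{knr}.

Fix $k\ge3$. For a large integer $N$ put
\begin{equation}\label{eq:parameters}
\kappa=8k^2,\qquad h=\Bigl\lfloor\frac{\log N}{3\kappa^2}\Bigr\rfloor ,
\end{equation}
and let $T$ be the set of all three-element subsets of $\{1,\dots,N\}$. Call a
graph \emph{locally sparse} if each nonempty subgraph with at most $3h$ vertices
has a vertex of degree at most $\kappa$ in that subgraph.

\begin{proposition}\label{prop:family}
Given a graph $G$ on a subset of $\{1,\dots,N\}$, one can sample a family
$\calF(G)$ of $N^2$ subsets of $T$ with the following properties, in time
polynomial in $N$ with an exponent independent of $k$.
\begin{itemize}
\item[(i)] If $G$ has a $k$-clique, then $\tau(\calF(G))\le\binom k3$.
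\item[(ii)] If $G$ is locally sparse and has no $k$-clique, then
$\tau(\calF(G))>h$ with probability at least $1-N^{3h}e^{-N}$.
\end{itemize}
\end{proposition}
\begin{proof}
A \emph{labeling} gives each edge of $G$ a direction and a number in
$\{1,\dots,\kappa\}$, and gives each vertex $u$ a simple graph $\Gamma_u$ on
$\{1,\dots,\kappa\}$ that has no $(k-1)$-clique. A triangle of $G$ is
\emph{consistent} with the labeling if two of its edges leave the same vertex
$u$ and their numbers are adjacent in $\Gamma_u$. Draw $N^2$ labelings uniformly
and independently. For each of them, put into $\calF(G)$ the set of triangles of
$G$ that are not consistent with it.

Suppose that all triangles of a $k$-clique are consistent with a labeling. None
of them is a directed cycle, so the clique is a transitive tournament. Let $u$
be its source. The numbers of the $k-1$ clique edges at $u$ are pairwise
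adjacent in $\Gamma_u$, which is impossible. Hence the triangles of a $k$-clique
form a hitting set, and (i) follows.

For (ii), fix at most $h$ triangles of $G$. Their union $G'$ has at most $3h$
vertices and at most $3h$ edges. Repeatedly remove from $G'$ a vertex of degree
at most $\kappa$, directing its remaining edges away from it. This gives an
acyclic orientation with out-degrees at most $\kappa$. Give the edges leaving
each vertex $u$ distinct numbers. Let the numbers of two such edges $uv$ and
$uw$ be adjacent in $\Gamma_u$ exactly when $vw$ is an edge of $G'$, and let
$\Gamma_u$ have no other edges. Since $G$ has no $k$-clique, $\Gamma_u$ has no
$(k-1)$-clique.

All the fixed triangles are consistent with any labeling that agrees with these
choices on $G'$. A random labeling agrees with them with probability at least
\[
\Bigl(2\kappa\cdot2^{\binom\kappa2}\Bigr)^{-3h}\ge2^{-3h\kappa^2}\ge\frac1N .
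\]
The fixed triangles therefore form a hitting set with probability at most
$(1-1/N)^{N^2}\le e^{-N}$. There are at most $N^{3h}$ ways to fix them, and
elements of $T$ that are not triangles of $G$ lie in no member of $\calF(G)$.
\end{proof}

We can now prove the lower bound. The way in which repeated selection is turned
into a search algorithm is familiar from the study of P-selective sets
\citep{selman}.

\begin{theorem}\label{thm:hard}
Assume the randomized Exponential Time Hypothesis. If $\R$ is a
Condorcet-consistent rule with $\dist_\R(m)=o(\log m)$, then no polynomial-time
algorithm finds an $\R$-winner of every election.
\end{theorem}
\begin{proof}
Suppose that there is such an algorithm. For every fixed $k\ge3$ we give a
randomized algorithm that decides whether a graph on $\{1,\dots,N\}$ has a
$k$-clique in time $O(N^A)$, where $A$ does not depend on $k$. This contradicts
Proposition~\ref{prop:eth} in the appendix. We use the parameters
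\eqref{eq:parameters} and assume that $N$ is large in terms of $k$ and $\R$.
Smaller graphs are handled by exhaustive search.

A \emph{trial} begins by keeping each edge of the input graph independently with
probability $\pi=N^{-1/k^2}$. Call the resulting graph $G$. While $G$ has more
than $k$ vertices, we perform the following round. Choose distinct vertices
$u_1,\dots,u_{k+1}$ of $G$ and sample the families $\calF_i=\calF(G-u_i)$. Build
the election of Proposition~\ref{prop:compete} for these families and $h$, and
find an $\R$-winner. If the winner is $p_i$, replace $G$ by $G-u_i$. If it is
any other candidate, abandon the trial. The trial \emph{succeeds} if the last
$k$ vertices form a clique. Clearly no trial succeeds when the input has no
$k$-clique.

Suppose that the input has a $k$-clique. It survives the first step with
probability $\pi^{\binom k2}\ge N^{-1/2}$. If $G$ is not locally sparse, then
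for some $1\le j\le3h$ there are $j$ vertices spanning at least
$\kappa j/2=4k^2j$ edges. As $3h\le\log N$, this has probability at most
\[
\sum_{j=1}^{3h}N^j\,(j^2\pi)^{4k^2j}
=\sum_{j=1}^{3h}\bigl(j^{8k^2}N^{-3}\bigr)^j\le2N^{-2}.
\]
Local sparsity is preserved when vertices are deleted, and a trial samples at
most $(k+1)N$ families, each with fresh randomness. So, by
Proposition~\ref{prop:family}, with probability at least
\[
N^{-1/2}-2N^{-2}-(k+1)N^{3h+1}e^{-N}\ge\tfrac12N^{-1/2}
\]
the initial graph $G$ has a $k$-clique, and every sampled family with
$\tau\le h$ comes from a graph with a $k$-clique.

We claim that in this event every round preserves the existence of a $k$-clique,
so that the trial succeeds. A $k$-clique of the current graph misses some $u_i$.
Hence the election $E$ of this round has
$s^*(E)\le s_r(p_i)\le\binom k3+2\le k^3$. It has
$m=(k+1)\bigl(1+3\binom{4h}hN^2\bigr)$ candidates, and $N^2\le m\le N^3$ because
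$\binom{4h}h\le16^h\le\sqrt N$. Since $N$ is large and $\dist_\R(m)=o(\log m)$,
we have $\dist_\R(m)\le(\log m)/(12\kappa^2k^3)$. By
Proposition~\ref{prop:ratio}, the winner $w$ satisfies
\[
s_r(w)\le k^3\,\dist_\R(m)\le\frac{\log N}{4\kappa^2}\le h .
\]
By Proposition~\ref{prop:compete}(ii), $w=p_j$ for some $j$ with
$\tau(\calF_j)\le h$. Thus $G-u_j$ has a $k$-clique, as claimed.

We run $N$ independent trials and accept if one of them succeeds. The error
probability is at most $e^{-\sqrt N/2}$. There are at most $N^2$ rounds in all.
Each builds an election in time polynomial in $N$, with an exponent independent
of $k$, and calls the winner algorithm once. This gives the required running
time.
\end{proof}

Under the same hypothesis, then, every distance within a constant factor of the
Hamming distance rationalizes a rule that cannot be computed in polynomial time.
This includes the rule $\R'$ of Theorem~\ref{thm:upper}(b), although its winner
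problem is not $\np$-hard unless all problems in $\np$ can be solved in
quasi-polynomial time.

\section{Conclusions and Future Research}\label{sec:conclusions}

We have measured how closely the rationalizations of \citet{efs12} can be made
to follow the Hamming distance. For Young's rule, once there are four
candidates, no bound independent of the number of voters is possible. For
Maximin, keeping the electorate fixed costs a factor of exactly
$\lfloor\log(m+1)\rfloor$ in the worst case. No pairwise rule does better, and
neither homogeneous rules nor, under the randomized Exponential Time Hypothesis,
polynomial-time rules achieve $o(\log m)$.

Several questions remain. The exponent in Theorem~\ref{thm:upper}(a) is
$O(1/\varepsilon^2)$, and we do not know the optimal dependence on
$\varepsilon$. We also do not know whether the logarithmic exponent in part~(b)
is needed for constant distortion. Finally, our examples for Young's rule use a
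candidate who cannot become a strict Condorcet winner by any deletion. It would
be interesting to find the distortion of the variant in which a candidate only
has to become unbeaten.

\appendix

\section{Computational Complexity Background}

An algorithm runs in \emph{quasi-polynomial time} if it makes
$2^{(\log s)^{O(1)}}$ steps on inputs of size $s$. A randomized algorithm
\emph{solves} a decision problem if it errs with probability at most $1/3$ on
every input.

\begin{definition}
The \emph{randomized Exponential Time Hypothesis} asserts that, for some
$\delta>0$, no randomized algorithm solves \textsc{3-Sat} on formulas with $\nu$
variables in time $O(2^{\delta\nu})$.
\end{definition}

By the sparsification lemma of \citet{ipz}, the hypothesis is equivalent to the
same assertion with $\nu$ counting clauses. We use it only through the following
standard consequence (cf.\ \citealp{chen}), whose proof we recall.

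\begin{proposition}\label{prop:eth}
Under the randomized Exponential Time Hypothesis, there is no constant $A$ such
that, for every fixed $k\ge3$, some randomized algorithm decides in time
$O(N^A)$ whether an $N$-vertex graph has a $k$-clique. The algorithm and the
implied constant may depend on $k$.
\end{proposition}
\begin{proof}
Split the $\nu$ clauses of a formula into $k$ groups of at most
$\lceil\nu/k\rceil$ clauses. For each group, create one vertex for every
assignment to its variables that satisfies its clauses. Join two vertices from
different groups if their assignments agree on their common variables. The graph
has at most $k\,8^{\lceil\nu/k\rceil}$ vertices, and it has a $k$-clique exactly
when the formula is satisfiable. A constant $A$ as in the statement, which we
may take to be at least $3$, would therefore solve \textsc{3-Sat} in time
$O(2^{3A\nu/k})$ for every fixed $k$. For large $k$ this contradicts the
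hypothesis.
\end{proof}

\end{document}
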